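# Strategy Iteration using Fair Improvement Rules is PSPACE-Hard to Predict on Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategy iteration on parity game arenas with escape, started from the strategy that escapes everywhere, using deterministic or non-deterministic strategies. A run is called *D-fair* if no improving edge is kept waiting while a chain of *D* other improvements travels along a path of the arena.

Given an instance of a PSPACE-complete problem and a number *D* in unary, we construct in polynomial time an arena of out-degree two on which every *D*-fair run solves that instance. The answer is the move which the returned strategy makes at one designated node.

It follows that predicting the locally optimal strategy iteration of Schewe and Luttenberger is PSPACE-complete, and that the same holds for deciding whether it stops within a given number of steps. Prediction is also PSPACE-hard for random edge, for switching a random subset of the nodes, for the oldest-first rule, and for round robin with a suitable or a random order. A result of this kind was known for the deterministic all-switches rule.

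Finally, for every ε > 0, any rule that is $N^{1/2-\varepsilon}$-fair on arenas with $N$ nodes is PSPACE-hard to predict and needs $2^{N^{\Omega(\varepsilon)}}$ steps in the worst case.

## 1 Introduction

A parity game is played by two players, 0 and 1, who move a token along the edges of a finite graph with colored nodes. Player 0 wins if the highest color seen infinitely often is even. Strategy iteration solves such a game by repeatedly valuating a strategy of player 0 and switching some edges which the valuation shows to be profitable [14, 3]. An *improvement rule* decides which of these edges are switched.

Luttenberger [10] extended the method to non-deterministic strategies. There one may take all profitable edges at once, and the result is at least as good as any other choice. This locally optimal rule is the algorithm of Schewe [13], and it underlies the synthesis tool Strix [12]. The article [10] asks how the improvements should be chosen so that the whole run is short, and compares its rule with the deterministic and randomized rules known at the time.

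Since then, several rules have been shown to be slow. Friedmann [8] gave exponential lower bounds for all-switches and for the locally optimal rule. Friedmann, Hansen, and Zwick [9] gave a subexponential lower bound for random edge, and Avis and Friedmann [2] an exponential one for round robin. The games themselves are now known to be solvable in polynomial time, by a search method due to OpenAI which is not a strategy iteration; see Comin [5].

A lower bound leaves open whether a long run can be short-cut, i.e. whether its result can be found without executing it. Following work on the simplex method [6, 1], Fearnley and Savani [7] showed that for the deterministic all-switches rule this is PSPACE-complete. Their construction relies on the exact step in which every switch happens. We know of no such result for the locally optimal rule or for a randomized rule.

In this article we show that the exact timing is irrelevant. One construction handles every run which does not starve an improvement, even if the switches are chosen by an adversary who knows the whole game. The construction is a clocked circuit that tolerates bounded differences in the speed of its parts. The circuit operates the switches of its own clock, and the clock in turn refreshes the memory of the circuit.

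We borrow several ideas. Our lanes are a variant of Friedmann's deceleration lane, and keeping a profitable cycle open by distracting its nodes is his idea as well [8]. Long gadgets were used to outlast random delays in [9]. Letting two copies of a circuit read each other under the control of a clock comes from [7]. The new ingredients are a lane which can be filled or emptied in parallel but leaks only sequentially, the clock driven by the circuit, and an analysis valid for all fair runs.

For the individual rules just mentioned, our lower bound on the number of steps is weaker than the known ones. The contribution is the hardness result and its independence of the rule.

**Organization:** Section 2 recalls strategy iteration on escape arenas. Section 3 defines fair runs and states the main theorem. Section 4 describes the construction. Section 5 applies the theorem to the individual rules. The proofs are in the appendix.

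## 2 Preliminaries

We use the setting of [10]. An arena has nodes $V=V_0\uplus V_1$, edges $E$, and colors in $\{0,\dots,d-1\}$. In the *escape arena*, every node of $V_0$ has an additional *escape edge* to a sink $\bot$. Out-degrees are counted without this edge.

The *profile* $\wp(\pi)\in\mathbb Z^d$ of a finite path counts how often each color occurs on it. Two profiles are compared at the highest color in which they differ: more is better if this color is even, and worse if it is odd. We write $<$ for this order and $0$ for the zero profile, and we add a top element $\infty$.

A *strategy* $\sigma$ is a set of edges of player 0 which contains at least one edge out of every node of $V_0$. It is *reasonable* if every cycle formed by $\sigma$ and the edges of player 1 has an even highest color. The *valuation* $\mathcal V_\sigma$ of a reasonable strategy gives the result of optimal play within $\sigma$. It satisfies $\mathcal V_\sigma(\bot)=0$ and

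$$
\mathcal V_\sigma(u)=\wp(u)+\begin{cases}\max\{\mathcal V_\sigma(v)\mid (u,v)\in\sigma\}&u\in V_0,\\ \min\{\mathcal V_\sigma(v)\mid (u,v)\in E\}&u\in V_1.\end{cases}\tag{1}
$$

Let $u\in V_0$ have finite value. An edge $(u,v)$ is an *improvement* if $\mathcal V_\sigma(u)\le\wp(u)+\mathcal V_\sigma(v)$, and a *strict improvement* if the inequality is strict. At a node of value $\infty$ we count as improvements only the edges of $\sigma$ leading to nodes of value $\infty$. This convention, left implicit in [10], preserves the moves by which a node was won. The sets of improvements and strict improvements are $I_\sigma$ and $S_\sigma$. Note that $\sigma\cap S_\sigma=\emptyset$.

A *run* is a sequence $\sigma_0,\sigma_1,\dots$ of strategies such that

- $\sigma_0=V_0\times\{\bot\}$ (we assume that $V_1$ contains no cycle with odd highest color),
- $\sigma_{\tau+1}\subseteq I_{\sigma_\tau}$ and $\sigma_{\tau+1}\cap S_{\sigma_\tau}\ne\emptyset$,
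- the sequence ends when no strict improvement is left.

By [10], all strategies of a run are reasonable, no value ever decreases, and in every step some value increases. As finite values are profiles of simple paths, a run on $N$ nodes has at most $N(N+1)^d$ steps.

Color 0 will only serve as padding. Unless stated otherwise, we drop it from all profiles. A strict inequality between such reduced profiles implies the same inequality between the full ones.

**Lemma 1.** *Let $\sigma$ be reasonable, and let every cycle contain a color other than 0. Prescribe finite values at some nodes. Then the equations (1) of the remaining nodes have a solution. If it also satisfies (1) at the prescribed nodes, it equals $\mathcal V_\sigma$.*

We reduce from the following standard PSPACE-complete problem (cf. [7]). An *instance* is a circuit $C:\{0,1\}^m\to\{0,1\}^m$ which never changes the first bit from 1 to 0, together with $x\in\{0,1\}^m$. Its *answer* $\xi$ is the first bit of $C^{2^m}(x)$. This is also the first bit of all later iterates.

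## 3 Fair Runs

A rule may switch one edge per step or all of them, so the number of steps is no useful measure of how long an improvement has waited. We measure this by the progress made elsewhere.

**Definition 2.** A *wave of length $\lambda$* in the time interval $[a,b]$ consists of edges $e_i=(u_i,u_{i-1})$ with $u_1,\dots,u_\lambda\in V_0$ and times $a<\tau_1<\dots<\tau_\lambda\le b$ such that
$$e_i\in\sigma_{\tau_i}\setminus\sigma_{\tau_i-1}\quad(i\le\lambda),\qquad e_{i+1}\notin I_{\sigma_{\tau_i-1}}\quad(i<\lambda).$$
A run is *$D$-fair* if no edge is a strict improvement at all times of an interval containing a wave of length $D$.

Thus the edges of a wave enter the strategy one after another, and none of them is an improvement just before its predecessor enters.

**Theorem 3.** *There are constants $c,n_0$ and a polynomial-time algorithm with the following property. It receives an instance $(C,x)$ with answer $\xi$, a multiple $n\ge\max(n_0,8|C|)$ of 8, and $D\ge1$, the last two in unary. It outputs an arena with at most $2n+5$ colors, at most $n^cD^2$ nodes and out-degree at most two, and a node $z\in V_0$ with two edges $z_0,z_1$. For every $D$-fair run on this arena:*

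1. *The final strategy wins $z$, and its only edge at $z$ is $z_\xi$.*
2. *If $\xi=0$, no strategy of the run contains $z_1$.*
3. *The run has at least $T_\xi$ steps, where $T_1=2^{n/4}$ and $T_0=2^{n-1}$.*

*Moreover, every node of $V_0$ has at most one successor in $V_0$, and the only cycle inside $V_0$ is one self-loop.*

Both edges of $z$ lead to nodes won by player 0, whatever the answer. So solving the game reveals nothing about $\xi$.

Some restriction on the run is necessary. A rule which knows an optimal strategy and switches only to its edges stops after at most $|V_0|$ steps (cf. [8]).

At a given time, a node $u\in V_0$ *uses* an edge if the edge belongs to the current strategy. It is *set to* the edge if it uses no other. It *prefers* the edge if this edge leads to a higher value than all its other edges, including the escape edge. A *round* is an interval containing a wave of length $D+1$. An interval with a wave of length $j(D+1)$ splits into $j$ consecutive rounds.

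**Lemma 4.** *In a $D$-fair run the following holds.*

- *(a) If $u$ prefers an edge which is not a strict improvement, for instance one that it uses, then $u$ is set to this edge at the next time.*
- *(b) If $[a,b]$ is a round and $u$ prefers the same edge throughout $[a,b)$, then $u$ is set to it at time $b$.*
- *(c) If $[a,b]$ is a round and some fixed successor of $u$ has positive value throughout $[a,b)$, then $u$ does not use its escape edge at time $b$ or later.*

## 4 Lanes, Latches, and Rings

Fix the input of Theorem 3 and put
$$T=T_\xi,\qquad \ell_0=2(D+1),\qquad \ell=(\ell_0+2)(D+1).$$
The construction itself will not need to know $T$.

We write $1$ for the profile of color 2, and integers for its multiples. For $0\le k<n$, let $H_k$ and $-P_k$ be the profiles of the colors $2k+4$ and $2k+5$. Then
$$0<1\ll H_0\ll P_0\ll H_1\ll P_1\ll\cdots\ll P_{n-1},$$
where each term exceeds all multiples of the preceding ones. For values, $u\ll v$ means that $u+j<v$ for all integers $j$.

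We identify nodes with their current values. If $\gamma$ is a sum of terms $1$, $H_k$, $-P_k$, then $u+\gamma$ denotes the start of a path of player-1 nodes which has profile $\gamma$ and leads to $u$. By $\min(u,v,\dots)$ we denote the root of a binary tree of player-1 nodes of color 0 with leaves $u,v,\dots$

The run will be divided into *phases* $t=0,\dots,T$. Four nodes $r_{0,0},\dots,r_{0,3}$, defined in Section 4.3, take turns at being the lowest. In phase $t$ the lowest is $r_{0,t\bmod4}$. Its value $B$ is constant during the phase, and the other three are $\gg B$. For a parity $p$ and integers $a,b\ge0$, put
$$\langle a,b\rangle_p=\min_j\,(r_{0,j}+c_j\ell),\qquad c_j=a\text{ if }j\equiv p\pmod 2,\quad c_j=b\text{ otherwise}.$$
This node has value $B+a\ell$ in the phases of parity $p$, and $B+b\ell$ in the others.

### 4.1 Lanes

A *lane* of length $\lambda$ has three inputs $\iota,\alpha,\beta$ and player-0 nodes $m_1,\dots,m_\lambda$ of color 2. Put $m_0=\iota$. The node $m_i$ has an *inner edge* to $m_{i-1}$ and a *side edge* to
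$$s_i=\min(\alpha+2i-1,\ \beta).$$
The *output* of the lane is $m_\lambda$. The nodes $\alpha+j$ share one path, so the lane has $O(\lambda)$ nodes.

The lane is *rising* if $\beta\ge\alpha+2\lambda$, and *flat* if $\beta\le\alpha$. It is *clear* if all its nodes use their inner edges, and *shut* if all are set to their side edges.

**Lemma 5.** *Let $\alpha,\beta>0$. Except in (a), assume that no node of the lane uses its escape edge.*

- *(a) If the lane is rising and $\iota\le\alpha$, all nodes prefer their side edges, and the output is at most $\alpha+2\lambda$.*
- *(b) If it is flat and $\iota>\beta$, all nodes prefer their inner edges.*
- *(c) If it is clear and $\iota\ge\alpha+2\lambda$, all nodes prefer their inner edges, and the output is $\iota+\lambda$.*
- *(d) Let it be shut at time $a$ and rising throughout $[a,b)$. Then, up to time $b$, the nodes use their inner edges for the first time in the order $m_1,m_2,\dots$ If $m_\lambda$ does so by time $b$, then $[a,b]$ contains a wave of length $\lambda$.*

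So one round suffices to shut or to clear a lane, whereas a shut and rising lane keeps its output at $\alpha+2\lambda$ until a wave has crossed all of it.

### 4.2 Latches

A *network* is a set of gates $g$, each with two input gates $g',g''$ and an initial bit $g(0)$. It evolves by
$$g(t+1)=\mathrm{NAND}\bigl(g'(t),g''(t)\bigr).$$

For every gate $g$ and parity $p$ we build a *latch* $g^p$. This is a lane of length $\ell$ with
$$\iota=\langle9,3\rangle_p,\qquad\alpha=\langle0,3\rangle_p,\qquad\beta=\min\bigl(\text{outputs of }(g')^{1-p}\text{ and }(g'')^{1-p}\bigr).$$
The latch is *read* in the phases of parity $p$ and *written* in the others. When read, it will have output $B+10\ell$ if it is clear (bit 1), and $B+2\ell$ if it started the phase shut (bit 0).

### 4.3 Rings and rails

A *ring* has a level $k$, a parity $p$, a control gate $g$, and a source node $q$. It consists of two lanes $X,Y$ of length $\ell$ and the *junction*
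$$y=\min(q,\text{output of }Y).$$
The inputs of the lanes are as follows.

| | $\iota$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $X$ | $y$ | $\langle6,3\rangle_p-P_k$ | output of $g^p+4\ell-P_k$ |
| $Y$ | output of $X$ | $\langle9,0\rangle_p-P_k$ | output of $g^p+4\ell-P_k$ |

In each phase, the lane with the smaller $\alpha$ is called *low* and the other *high*. These roles alternate. While the control bit is 1, the low lane interrupts the cycle and the high lane is shut again. When the bit is 0, both lanes become flat, the cycle closes, and player 1 must leave it through $q$.

For $k\ge1$ the *output* of the ring is $y$. A ring of level 0 additionally has a *timer*. This is a lane of length $\ell_0$ with $\iota=y$, $\alpha=\langle11,11\rangle_p-P_0$ and no input $\beta$, so that it is always rising. The output of such a ring is the output of its timer.

We now assemble the arena.

- The node $h'\in V_0$ has color 1 and a self-loop, so it always escapes. The node $h\in V_1$ has color $2n+4$ and successor $h'$. Let $\Omega$ be its value.
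- The *root* $r\in V_0$ has color 0 and successors $h$ and $z$. Put $r_{n,j}=r$ for $0\le j<4$.
- For $0\le k<n$ and $0\le j<8$ there is a ring $R_{k,j}$ of level $k$ and parity $(2^kj-k)\bmod2$. Its source is $r_{k+1,\lfloor j/2\rfloor}+(j\bmod2)H_k$.
- For $0\le k<n$ and $0\le j<4$, the *rail* $r_{k,j}\in V_0$ has color 0. Its successors are the outputs of $R_{k,j}$ and $R_{k,j+4}$.
- There are two *final rings* $A_0,A_1$ of level $n-1$ and parity 0. They have no source, i.e. $y$ is the output of $Y$.
- The node $z\in V_0$ has color 0. Its edge $z_1$ leads to the output of $A_1$, and its edge $z_0$ to the output of $A_0$ plus $12\ell$.

Every cycle built so far, apart from the loop at $h'$, contains a lane node. So Lemma 1 applies.

### 4.4 The schedule

For $0\le t<2^n$ with binary digits $t_j$, put $v(t)=\Omega+\sum_jt_jH_j$. This is strictly increasing in $t$, and we will have $B=v(t)+\ell_0$ in phase $t$. Define
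$$f_k(i)=2^ki-k-4,\qquad \rho_k(i)=2^{k+1}\bigl(\lfloor i/2\rfloor+1\bigr).$$

A *job* is a pair $(k,i)$ with $0\le k<n$, $i\ge0$ and $f_k(i)<T$. It belongs to the ring $R_{k,i\bmod8}$ and the rail $r_{k,i\bmod4}$. Its purpose is to deliver the value $v(2^ki)$. The job, and its ring, are

- *firing* in phase $f_k(i)$,
- *closed* in the phases $f_k(i)<t<\rho_k(i)$,
- *releasing* in phase $\rho_k(i)$.

The ring $A_\xi$ is firing in phase $T$. A ring which is in none of these states is *idle*. Every ring fires only in phases of its own parity.

**Lemma 6.** *Let $(k,i)$ be a job, $j=\lfloor i/2\rfloor$, and $0\le t\le T$.*

- *(a) We have $2^ki<2^n$ and $\rho_k(i)<f_k(i+8)$. In particular, the state of a ring is well defined.*
- *(b) If $t<\rho_k(i)$, then $v(2^ki)\gg v(t)-P_k$. Otherwise $v(2^ki)\ll v(t)-P_k$.*
- *(c) Let $k+1<n$ and $f_k(i)\le t\le\rho_k(i)$. Then $f_{k+1}(j)<t<f_{k+1}(j+4)$. If $t<\rho_k(i)$, the job $(k+1,j)$ is closed in phase $t$.*

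**Lemma 7.** *One can construct in time polynomial in $n$ a network with a control gate for every ring, such that for $0\le t\le T$ this gate has value 0 exactly if the ring is firing in phase $t$.*

We use this network for the latches.

### 4.5 Starting the run

It remains to lead the run from $\sigma_0$ into phase 0. Add a node $w_0\in V_1$ of color 2 with a self-loop. Add player-0 nodes $w_1,\dots,w_K$ of color 1, where $K=3(D+1)+1$ and $w_i$ has the single successor $w_{i-1}$. The value of $w=w_K$ is negative until a wave has crossed this chain, and $\infty$ afterwards.

Subdivide every edge that leaves $r$, $z$, a rail or a lane node by a player-1 node of color 0, except for the inner edges $(m_i,m_{i-1})$ with $i\ge2$. We keep the old names for these edges. To *bar* an edge, give its subdividing node the second successor $w$. A barred edge is not an improvement while $w<0$, and the bar has no effect once $w=\infty$.

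Call a lane *initially clear* if it is a latch $g^1$, a latch $g^0$ with $g(0)=1$, or a lane or timer of a ring that is closed in phase 0. We bar the following edges:

- all side edges of the initially clear lanes,
- the inner edge of $m_1$ in every other lane,
- the edges $(r,z)$ and $z_1$,
- one edge of every rail. If the rail has a ring that is closed in phase 0, we bar the other edge.

A rail has at most one such ring, since $f_k(i)<0$ implies $i<4$.

This completes the arena. Its *core* consists of all nodes except $h$, $h'$, the $w_i$, and the node subdividing $(r,h)$.

**Definition 8.** A strategy is *ready for phase $t$* if the following holds.

- (R1) We have $w=\infty$, no core node uses its escape edge, $r$ is set to $(r,h)$, and $z$ is set to $z_0$.
- (R2) The latch $g^{t\bmod2}$ is clear if $g(t)=1$, and shut otherwise.
- (R3) The lanes and timers of closed rings are clear. The low lanes of idle rings are shut. The timers of idle and firing rings are shut.
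- (R4) If the last job of a rail that fired before phase $t$ is closed, the rail uses the edge to the ring of that job. The rail $r_{0,t\bmod4}$ is set to this edge.

**Lemma 9.** *Every $D$-fair run reaches a strategy which is ready for phase 0. It does not use $z_1$ up to that time, and no core node uses its escape edge afterwards.*

**Lemma 10.** *Let a $D$-fair run reach a strategy which is ready for phase $t$.*

- *(a) If $t<T$, it later reaches one which is ready for phase $t+1$, without using $z_1$ in between.*
- *(b) If $t=T$, it ends with all core nodes at value $\infty$ and with $z$ set to $z_\xi$. If $\xi=0$, it does not use $z_1$.*

Theorem 3 follows by induction on $t$. For the size, there are $n^{O(1)}$ lanes, each of which needs $O(\ell)=O(D^2)$ nodes together with its inputs.

## 5 Comparison of Improvement Rules

We consider the following rules.

- *Locally optimal* [10, 13]: take $I_\sigma$, or any strategy contained in $I_\sigma$ that has the same valuation.
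- *All switches* [14]: switch every node that has a strict improvement to a best successor.
- *Oldest first:* switch one edge which has been a strict improvement for the longest time without interruption.
- *Round robin:* scan the edges in a fixed cyclic order, and switch each strict improvement when it is met.
- *Random edge:* switch one strict improvement chosen uniformly at random.
- *Random subset* [11]: switch every node that has a strict improvement to a best successor with probability 1/2, independently. An empty selection is redrawn.

**Proposition 11.** *On the arenas of Theorem 3:*

- *(a) The first three rules are 2-fair, for any tie-breaking. Round robin is 3-fair for an order computable in polynomial time.*
- *(b) Let $D=n^2$ and let $n$ be large enough. Then random edge, random subset, and round robin with a uniformly random order are $D$-fair with probability at least $1-2^{-n}$.*

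The *prediction problem* of a rule asks, given an arena and an edge, whether the final strategy contains this edge.

**Theorem 12.** *The following holds already on arenas of out-degree two.*

1. *The prediction problem is PSPACE-complete for the locally optimal rule, all switches, oldest first, and round robin. Here ties are broken by any procedure using polynomial space, and the order for round robin is part of the input.*
2. *For each randomized rule of Proposition 11(b), it is PSPACE-hard to distinguish whether the final strategy contains the given edge with probability at least 0.99 or at most 0.01.*

*The same holds for the question whether the edge is used at any time.*

The hardness statements follow from Theorem 3 and Proposition 11. Membership in PSPACE follows by simulating the run.

### 5.1 The number of improvement steps

**Corollary 13.** *Let $0<\varepsilon<1/2$, and consider a rule whose runs on arenas of out-degree two with $N$ nodes are $\lceil N^{1/2-\varepsilon}\rceil$-fair. Then its prediction problem is PSPACE-hard. On infinitely many arenas it takes $2^{N^{\Omega(\varepsilon)}}$ steps.*

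Indeed, for $D=n^{\lceil c/(4\varepsilon)\rceil}$ we have $(n^cD^2)^{1/2-\varepsilon}\le D$, so Theorem 3 applies. No assumption is made about the memory or the computing power of the rule.

**Corollary 14.** *For the locally optimal rule, it is PSPACE-complete to decide whether the run stops within a number of steps given in binary. For some $\delta>0$, approximating the number of steps within a factor $2^{N^\delta}$ is PSPACE-hard.*

**Remark.** Replace color $j$ by the integer weight $(-N-2)^j$. This preserves every comparison made during a run. Hence the results carry over to the mean-payoff algorithm of Björklund, Sandberg, and Vorobyov [3]. The energy-game formulation of the locally optimal rule in [4] executes differently, and we make no claim about it.

## 6 Conclusions

We gave one family of parity games on which every fair strategy iteration carries out a prescribed polynomial-space computation. The locally optimal rule, randomized switching, and several one-edge rules therefore all return strategies which are PSPACE-hard to predict. A rule that is polynomial on all arenas has to postpone some improvements while waves of length $N^{1/2-o(1)}$ pass.

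We do not know whether the exponent $1/2$ can be raised to $1$. We have not shown that Zadeh's rule or Random-Facet are fair, and the results do not cover them. Our gadgets use player 1 in an essential way, so the corresponding question for random edge on linear programs is not settled here.

## A Example: A Carry in the Clock

The value $v(8)=\Omega+H_3$ is first produced at level 3 and then handed down, one level per phase.

| phase | firing job | ring | rail |
|---|---|---|---|
| 1 | $(3,1)$ | $R_{3,1}$ | $r_{3,1}$ |
| 2 | $(2,2)$ | $R_{2,2}$ | $r_{2,2}$ |
| 3 | $(1,4)$ | $R_{1,4}$ | $r_{1,0}$ |
| 4 | $(0,8)$ | $R_{0,0}$ | $r_{0,0}$ |

Phase 4 ends when $r_{0,0}$ switches from job $(0,4)$ to job $(0,8)$. In phase 8 this rail is the lowest again, so $B$ now contains $H_3$. This outweighs $P_0$, $P_1$ and $P_2$. The side edges therefore become attractive in the rings of the jobs $(0,6),(0,7),(1,2),(1,3),(2,0),(2,1)$, and these rings are released for later use.

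## B Missing Proofs

### B.1 Preliminaries

**Proof of Lemma 1.** All cycles available under $\sigma$ have positive reduced profile. Keep the prescribed values fixed, start the other nodes at $\infty$, and iterate (1). The values decrease.

Every finite value that occurs is a terminal value plus the profile of a walk. It is therefore one of finitely many profiles plus a non-negative combination of finitely many positive profiles. By Dickson's lemma such profiles admit no infinite decreasing sequence. So the iteration stops at a solution.

For the second claim, note that the reduced valuation solves (1), since dropping color 0 is additive and monotone. Let $W,W'$ be two solutions of all equations, with $W(u)$ finite. From $u$, let player 1 follow edges attaining $W$, and let player 0 follow edges of $\sigma$ attaining $W'$. Every edge $(a,b)$ of this play $\pi$ satisfies
$$W(a)\ge\wp(a)+W(b),\qquad W'(a)\le\wp(a)+W'(b).$$
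The first inequality excludes cycles, so $\pi$ ends in $\bot$. Summing gives $W'(u)\le\wp(\pi)\le W(u)$. By symmetry, $W=W'$. ∎

### B.2 Fair Runs

**Proof of Lemma 4.** In (a), the preferred edge attains the value of $u$ and all other edges are worse. So it is the only improvement at $u$.

In (b) and (c), the first $D$ edges of the wave enter before time $b$. By fairness, the edge in question fails to be a strict improvement at some time $\tau\in[a,b)$. For (b), apply (a) from time $\tau$ on. For (c), the value of $u$ exceeds $\wp(u)$ at time $\tau$ and hence at all later times. So the escape edge is never an improvement again. ∎

It is convenient to prolong a finished run forever by $\sigma\mapsto I_\sigma$. This changes no value and preserves fairness. In the prolonged run, a node which prefers one edge forever is eventually set to it. Any event that increases a value belongs to the original run.

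### B.3 Lanes, Latches, and Rings

**Proof of Lemma 5.**

(a) Here $s_i=\alpha+2i-1$. By induction $m_{i-1}\le\alpha+2i-2<s_i$, and hence $m_i\le\alpha+2i$.

(b) Here $s_i=\beta$. By induction $m_{i-1}>\beta$, and hence $m_i>\beta$.

(c) We have $s_i<\alpha+2\lambda\le\iota$, and by induction $m_i=\iota+i$.

(d) Suppose that $m_{i-1}$ and $m_i$ are both set to their side edges at a time in $[a,b)$. Then $m_{i-1}=\alpha+2i-2<s_i$, so the inner edge of $m_i$ is not an improvement. Hence the times of first use increase strictly with $i$, and they satisfy Definition 2. ∎

**Proof of Lemma 6.**

(a) We have $2^ki<T+k+4\le2^{n-1}+n+3<2^n$. Further, $\rho_k(i)\le2^k(i+2)<f_k(i+8)$ because $6\cdot2^k>k+4$.

(b) The terms above $P_k$ encode $\lfloor t/2^{k+1}\rfloor$ in $v(t)$, and $j$ in $v(2^ki)$. If $t\ge\rho_k(i)$, the first number is larger. Otherwise it is smaller, or the two are equal and the term $-P_k$ decides.

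(c) We have $f_{k+1}(j)=2^{k+1}j-k-5<f_k(i)$. Also $\rho_k(i)=2^{k+1}(j+1)<f_{k+1}(j+4)$, because $6\cdot2^k>k+5$. Finally, $\rho_k(i)\le\rho_{k+1}(j)$. ∎

**Proof of Lemma 7.** Consider a circuit $G$ of size $n^{O(1)}$ which maps $(t,L,x')$ to $(t',L,C(x'))$, where $t'=(t+L)\bmod2^n$. It also outputs one control bit per ring, as follows.

- If $t'=T_1$ and the first bit of $C(x')$ is 1, only the bit of $A_1$ is 0.
- If $t'=T_0$, only the bit of $A_0$ is 0.
- Otherwise, the bit of $R_{k,j}$ is 0 if and only if $t'=f_k(i)$ for some $i\ge0$ with $i\equiv j\pmod 8$. The bits of the final rings are 1.

Represent every bit together with its complement, so that $G$ becomes a layered circuit of AND, OR and identity gates. Replace each layer by two layers of NAND gates. Now let $L$ be the resulting depth; note that $G$ does not depend on the value of its input $L$. For large $n$ we have $L\le2^{n/8}$.

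Connect the inputs of the first layer to the outputs of the last. Initialize layer $j$, for $1\le j\le L$, with its values in the computation of $G$ on $(-j\bmod2^n,\,L,\,x)$. By induction, at time $t<2^n$ the last layer holds
$$\bigl(t,\ L,\ C^{\lfloor t/L\rfloor+1}(x)\bigr)$$
and the corresponding control bits. As $T_1/L\ge2^{n/8}\ge2^m$, the first bit of the configuration at time $T_1$ is $\xi$. The claim follows. ∎

**Proof of Lemma 9.** The edge $(w_i,w_{i-1})$ is not an improvement before $w_{i-1}=\infty$, and is preferred from then on. So $w$ becomes $\infty$ at some time $a$, and $[0,a-1]$ contains a wave of length $3(D+1)$. This gives three consecutive rounds, during which no barred edge is an improvement.

*First round.* Consider $r$, $z$, the rails, and the nodes of the initially clear lanes. Each of them has exactly one unbarred edge besides its escape edge. This edge leads to $h$, or to player-0 nodes of the core, through nodes of even color only. Those player-0 nodes have even colors and may escape. Counting color 0, the edge therefore has positive value at all times. So it is preferred, and after the first round all these nodes are set to it.

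From now on $r=\Omega$. In a ring with clear lanes, the output of $Y$ is at least $y+2\ell$, so $y=q$. Going down the levels with Lemma 6(c), every closed job $(k,i)$ has $y=v(2^ki)$. Thus $r_{0,i}=v(i)+\ell_0$ for $0\le i\le3$, and $B=v(0)+\ell_0$. The latches $g^1$ have output $B+4\ell$.

*Second round.* The latches $g^0$ with $g(0)=0$ are rising, and their input $\iota$ is barred. By Lemmas 5(a) and 4(b) they become shut. The latches $g^0$ then have the outputs $B+2\ell$ and $B+10\ell$ for the bits 0 and 1.

*Third round.* Both lanes of every idle ring are now rising, and their inputs $\iota$ are barred. So they become shut, and so do the timers that are not initially clear. The nodes of a firing ring give up their escape edges by Lemma 4(c).

By Lemma 4(a), all these settings still hold at time $a$. So $\sigma_a$ is ready for phase 0. Every player-0 node of the core has a value above that of its escape edge, and this remains true. ∎

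**Proof of Lemma 10.** Let $\sigma_a$ be ready for phase $t$, and write $r^*=r_{0,t\bmod4}$. Let $b>a$ be the first time at which $r^*$ or $r$ uses its other edge. Phase $t$ is the interval $[a,b)$; we show below that $b$ is finite.

The *held lanes* are the latches being read with bit 0 and the low lanes of idle rings. Call a time in $[a,b)$ *regular* if

- the last node of every held lane is set to its side edge,
- the latches being read with bit 1, and the lanes and timers of closed rings, are clear,
- every rail without a firing ring uses the edge required by (R4), if there is one.

Time $a$ is regular.

*Step 1: Values at a regular time.* We apply Lemma 1. Prescribe
$$r_{0,i\bmod4}=v(i)+\ell_0\qquad(t\le i\le t+3),$$
and put $B=v(t)+\ell_0$. For the latches being read, prescribe the outputs $B+2\ell$ for bit 0 and $B+10\ell$ for bit 1. The nodes $\langle\cdot,\cdot\rangle_p$ then have their intended values, and $r=\Omega$.

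A latch being written has $\iota=\alpha=B+3\ell$. If both its input bits are 1, then $\beta=B+10\ell$ and Lemma 5(a) applies. Otherwise $\beta=B+2\ell$ and Lemma 5(b) applies. In both cases its output is at least $B+2\ell$.

Consequently, every latch being read is rising, with $\alpha=B$ and $\iota=B+9\ell$. Its output is $B+2\ell$ if it is held, and $B+10\ell$ by Lemma 5(c) if it is clear. This confirms the prescribed outputs.

Now consider a ring of level $k$, and put $Z=B-P_k$. Its lanes have the following inputs.

| | $\alpha_X$ | $\alpha_Y$ | $\beta$ | lanes |
|---|---|---|---|---|
| own parity, not firing | $Z+6\ell$ | $Z+9\ell$ | $Z+14\ell$ | rising |
| other parity | $Z+3\ell$ | $Z$ | $\ge Z+6\ell$ | rising |
| firing | $Z+6\ell$ | $Z+9\ell$ | $Z+6\ell$ | flat |

We prove the following claims by downward induction on $k$.

- (S) If job $(k,i)$ is firing or closed, then $q=v(2^ki)\gg Z$. If it is releasing, then $q\ll Z$.
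- (I) In an idle or releasing ring, Lemma 5(a) applies to the high lane and the timer, and $y\le Z+11\ell$.
- (C) In a ring with closed job $(k,i)$, we have $y=v(2^ki)$, and Lemma 5(c) applies to both lanes and the timer.
- (F) In a firing ring, Lemma 5(b) applies to both lanes. If both are clear, then $y=q$, or $y=\infty$ for a final ring. Otherwise $y\le Z+8\ell$.

For (S) with $k=n-1$, only $i\le1$ occurs. These jobs never release, and the claim follows from $r=\Omega$ and Lemma 6(b).

For (S) with $k<n-1$, let $j=\lfloor i/2\rfloor$. By Lemma 6(c), the rail in the source has no firing ring, and its last job is $(k+1,j)$. By (I), (C) and Lemma 6(b) for level $k+1$, a closed ring of this rail has a higher output than an idle or releasing one. Of two closed jobs, the later has the higher output.

If $t<\rho_k(i)$, the job $(k+1,j)$ is closed. The rail then uses and prefers its ring, and has value $v(2^{k+1}j)$. Hence $q=v(2^ki)$, and $q\gg Z$ by Lemma 6(b). If $t=\rho_k(i)$, then
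$$q\le\max\{v(2^{k+1}j),\ B-P_{k+1}+11\ell\}+H_k\ll Z.$$

For (I), first let the ring be idle. The output of its low lane is $\alpha_{\rm low}+2\ell\le\alpha_{\rm high}$. The input $\iota$ of the high lane is at most this output, so Lemma 5(a) applies to it. The output of $Y$, and hence $y$, is at most $Z+11\ell$.

If the ring is releasing, then $y\le q\ll Z$, so Lemma 5(a) applies to $X$. If $Y$ is the high lane, its input is at most $\alpha_X+2\ell\le\alpha_Y$, and Lemma 5(a) applies to $Y$ too. In both states, the input of the timer is at most its $\alpha=Z+11\ell$.

For (C), the output of $Y$ is at least $y+2\ell$, so $y=q\gg Z$.

For (F), a lane node of least value in the ring either has value $\infty$, or takes its value from a side edge or from $q$. So all lane nodes, and $y$, exceed $\beta$, and Lemma 5(b) applies. If both lanes are clear, argue as for (C). Otherwise follow the inner edges from the output of $Y$ to a node that is set to its side edge. This gives $y\le\beta+2\ell$.

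At level 0, the jobs $t,\dots,t+3$ are closed, and their timers have outputs $v(i)+\ell_0$. Idle and releasing rings have output at most $Z+13\ell$. The rail $r^*$ is set to job $t$. The other three rails have no firing ring, and they use and prefer the rings of the jobs $t+1,t+2,t+3$. This confirms the prescribed values of the rails, so by Lemma 1 we have computed the true valuation.

Finally, the output of $A_0$ is at least $B-P_{n-1}$, because all its side edges have at least this value. A final ring with finite output has output at most $B-P_{n-1}+11\ell$. Hence $z$ prefers $z_0$ unless $A_1$ has output $\infty$, in which case it prefers $z_1$. The root prefers $(r,h)$ unless $z=\infty$, in which case it prefers $(r,z)$.

*Step 2: Progress while all times are regular.* Let $t<T$. The ring of job $(0,t+4)$ is firing, and it is the other ring of $r^*$. By (F), its nodes prefer their inner edges, so its lanes are clear after one round and remain so.

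Until then $y\le Z+8\ell$, and its timer stays shut by Lemma 5(a). From then on $y=v(t+4)\gg Z$. A timer node then prefers its inner edge as soon as all earlier timer nodes use theirs. Together with Lemma 5(d), this shows that the timer nodes using inner edges form a growing initial segment. The segment gains at least one node in every further round, until the timer is clear.

As long as the timer is not clear, its output is at most $Z+13\ell$ and $r^*$ keeps its edge. Once it is clear, $r^*$ prefers it. So the phase ends within $\ell_0+2$ rounds.

Now let $t=T$. The lanes of $A_\xi$ are clear after one round, and its output is then $\infty$. After a second round $z$ uses $z_\xi$, and after a third $r$ uses $(r,z)$. Again the phase ends within $\ell_0+2$ rounds.

In both cases, the phase also cannot go on forever through regular times, since in the prolonged run each of these preferences is eventually implemented.

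*Step 3: All times of the phase are regular.* Let $b'<b$, and suppose that all times in $[a,b')$ are regular. By Step 1, the nodes of the clear lanes and the rails named in the definition prefer the required edges at time $b'-1$. By Lemma 4(a) they use them at time $b'$.

Every held lane was shut at time $a$ and has been rising since. If its last node used the inner edge at time $b'$, then by Lemma 5(d) the interval $[a,b']$ would contain a wave of length $\ell=(\ell_0+2)(D+1)$. It would thus consist of $\ell_0+2$ rounds. By Step 2 the phase would have ended by time $b'$, a contradiction.

So $b'$ is regular. By induction all times of the phase are regular, and $b$ is finite.

*Step 4: The end of a phase $t<T$.* At time $b-1$ the timer of job $(0,t+4)$ is clear. By Lemma 5(d), the interval $[a,b-1]$ contains a wave of length $\ell_0$, and so it consists of two rounds. The preferences found in Step 1 for the following lanes are constant during the phase. Hence, by Lemma 4, after the first round:

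- every latch being written is shut if both its input bits are 1, and clear otherwise;
- the high lanes and timers of idle and releasing rings are shut;
- the lanes of firing rings are clear.

In the second round, each rail of level at least 1 with a firing ring prefers that ring, and it becomes set to it. All these settings persist until time $b$, at which $r^*$ uses the edge to job $(0,t+4)$.

The high lanes of phase $t$ are the low lanes of phase $t+1$. The rail $r_{0,(t+1)\bmod4}$ used and preferred its edge at time $b-1$, so it is set to it at time $b$. The nodes $r$ and $z$ have kept their edges. Therefore $\sigma_b$ is ready for phase $t+1$. The value of $r^*$ has increased, so this step belongs to the original run. This proves (a).

*Step 5: The end of phase $T$.* No ring of $r^*$ is firing, so it is $r$ which switches at time $b$. At time $b-1$ we therefore have $z=\infty$, while $A_{1-\xi}$ still has finite output. Thus $z$ is set to $z_\xi$ at time $b$. If $\xi=0$, it has preferred $z_0$ throughout.

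At time $b$ no core node uses its escape edge, and $r$ uses $(r,z)$. So giving all core nodes the value $\infty$ solves their equations (1), and by Lemma 1 these are their values. No strict improvement is left, and the run ends. This proves (b). ∎

### B.4 Comparison of Improvement Rules

**Proof of Proposition 11.** Escape edges are never strict improvements, because the run starts with them and values do not decrease.

(a) Under the locally optimal rule, $\sigma_{\tau+1}$ has the valuation of $I_{\sigma_\tau}$, which contains $S_{\sigma_\tau}$. So no edge is a strict improvement at two consecutive times.

For the other rules, let $e$ be a strict improvement throughout $[a,b]$. Then $e$ is not chosen in any step of this interval. Under all switches, its node switches to its other edge in the first step. The second step would then choose $e$. So $b\le a+1$, and there is no wave of length 2.

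Under oldest first, the second edge of a wave in $[a,b]$ is not an improvement at time $\tau_1-1\ge a$. It is therefore younger than $e$ and cannot be chosen before $e$.

For round robin, order the edges so that along every path through $V_0$ earlier edges come first. This is possible if we ignore the loop at $h'$, which is never switched. During $[a,b]$ the scan does not reach $e$, so it makes less than one full turn. A wave of length 3 would require it to meet three edges in decreasing order, which needs more than one turn.

(b) Let $N\le n^cD^2$ be the number of nodes. There are at most $2N$ edges $e$ and at most $N(N+1)^{2n+5}$ starting times. Since every node of $V_0$ has at most one successor in $V_0$, at most $2N$ paths can carry a wave of length $D$. Fix an edge, a starting time, and a path $e_1,\dots,e_D$.

Under random edge, the edges $e_1,\dots,e_D$ must be chosen in this order while $e$ remains available and is not chosen. Given that a step chooses $e$ or the next edge of the path, it chooses the latter with probability at most $1/2$. So the probability is at most $2^{-D}$.

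Under random subset, the node of $e$ may be selected at most once in $D$ consecutive steps, as in the argument for all switches. In each step it is selected with probability at least $1/2$. So the probability is at most $(D+1)2^{-D}$.

Under round robin with a random order, the edges $e_1,\dots,e_D$ must appear in this cyclic order. This has probability $1/(D-1)!$.

There are $2^{O(n\log n)}$ choices in total, and $D=n^2$. A union bound gives the claim. ∎

**Proof of Corollary 14.** Take $D=2$. Under the locally optimal rule, no edge is a strict improvement twice in a row. By Lemma 4(a), a lasting preference is therefore implemented within two steps. So phase 0 is reached within $2K$ steps, and by Step 2 above every phase lasts at most $2(\ell_0+2)$ steps.

The run thus has $O(2^{n/4})$ steps if $\xi=1$, and at least $2^{n-1}$ steps if $\xi=0$. As $N=n^{O(1)}$, both hardness claims follow. Membership in PSPACE follows by simulation. ∎
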